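# The Price of Impatience: Uncoupled Stackelberg Learning with Short Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who sees only its own payoffs can learn a Stackelberg strategy by perturbing its action and waiting for the follower to adapt. Guarantees for this method, such as those for the Hi-C update of Loftin et al., assume that the leader waits until the follower's error is small compared with the perturbation. We determine what the leader learns, and what it loses, when it does not. Against a stochastic gradient follower with a strongly concave payoff, we find the limiting dynamics of Hi-C and a necessary and sufficient condition for them to be the Stackelberg dynamics. The condition does not involve the size of the perturbation. For a strongly concave leader and a quadratic follower, we compute the worst-case loss caused by short commitments exactly. It is finite only above a sharp threshold, and it does not depend on the dimension or on how strongly the follower reacts. The worst case can occur in games where not committing at all would be optimal. Finally, we find the best weighting of the payoffs seen during a commitment. It reduces the dependence of the required commitment length on the follower's condition number from linear to square root.

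## 1 Introduction

An agent that interacts repeatedly with another learner can often gain by anticipating how that learner will adapt. The Stackelberg equilibrium describes the result of anticipating perfectly. When the follower's payoffs are private, the leader has to find the follower's response by experiment.

Loftin et al. [12] give a simple way to do so. Under their Hi-C update, the leader perturbs its strategy at random, commits to the perturbed strategy for some number of stages, and uses the last payoff to estimate a gradient. They prove convergence when the follower's remaining error, divided by the size of the perturbation, tends to zero. Against a gradient follower they achieve this with commitments that grow logarithmically, with a constant that depends on the follower's convergence rate.

A real leader may not know this rate, and cannot lengthen its commitments forever. This raises a question that their analysis does not address: *what does a commitment that is too short buy?* One might expect an outcome between Nash and Stackelberg play that improves as the commitment grows. This expectation is false in general, and the question has an exact answer.

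We first identify the vector field that Hi-C follows (Theorem 3.3). The proof compares the follower's trajectories under opposite perturbations, and never divides the follower's error by the perturbation. It yields a necessary and sufficient condition for Stackelberg learning (Theorem 3.5). Against a follower with a constant step size, any commitment schedule that tends to infinity works, and no bounded schedule does. With commitments of a fixed length greater than one, the leader can be made to follow any smooth vector field, even in a game where it has a dominant strategy.

Our main result is the exact cost of short commitments. Let $\kappa$ be the condition number of the leader's payoff. Let $w$ be the fraction of the distance to its best response that a quadratic follower covers during one commitment, in its slowest direction. The worst-case ratio of the leader's limiting loss to its Stackelberg loss is

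$$
\left(\frac{1+\tau^2}{1-\tau^2}\right)^2,\qquad\text{where}\quad \tau=\sqrt\kappa\;\frac{1-\sqrt w}{1+\sqrt w},
$$

if $\tau<1$, and is infinite otherwise (Theorem 4.2). We then minimize this ratio over all weightings of the payoffs observed within a commitment, again exactly (Theorem 5.1). For example, if both players have condition number 100, Hi-C needs commitments of 112 stages to obtain any finite ratio. The best weighting needs 13.

## 2 Background

The leader chooses $x$ in a compact convex set $\mathcal X\subset\mathbb R^{d_1}$, and the follower chooses $y\in\mathbb R^{d_2}$. Their payoffs $f_1\in C^2$ and $f_2\in C^3$ are defined on all of $\mathbb R^{d_1+d_2}$. We fix $0<\mu<K$ and consider only games in which

$$\mu I\preceq-\nabla_{yy}f_2\preceq KI .$$

The follower then has a unique best response $r(x)$, and $r\in C^2$. Norms are Euclidean.

### 2.1 Nash and Stackelberg Dynamics

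Let $R(x)$ be the Jacobian of $r$. Evaluating partial derivatives at $(x,r(x))$, put

$$N(x)=\nabla_xf_1,\qquad b(x)=\nabla_yf_1,\qquad H(x)=-\nabla_{yy}f_2 .$$

A Stackelberg strategy maximizes $g(x)=f_1(x,r(x))$ over $\mathcal X$, and $\nabla g=N+R^\top b$. A leader that ignores its influence on the follower ascends $N$ instead. This field vanishes at interior Nash equilibria.

For a Lipschitz field $F$, the inclusion $\dot x\in F(x)-\mathcal N_{\mathcal X}(x)$, where $\mathcal N_{\mathcal X}$ is the normal cone, defines the *projected flow* $\varphi_s$ on $\mathcal X$ [2]. Its rest points are the $\bar x$ with $\langle F(\bar x),x-\bar x\rangle\le0$ for all $x\in\mathcal X$. Since the normal cone is monotone, any two solutions satisfy

$$\tfrac12\tfrac{d}{ds}\|x-x'\|^2\le\langle F(x)-F(x'),x-x'\rangle .$$

If $-F$ is strongly monotone, the flow therefore contracts to a unique rest point.

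### 2.2 Learning with Commitments

The leader's $n$th commitment occupies the stages $I_n=\{t_n,\dots,t_{n+1}-1\}$, where $t_{n+1}=t_n+k_n$. The leader draws $\Delta_n$ uniformly from $\{-1,1\}^{d_1}$ and plays $\tilde x_n=x_n+\delta_n\Delta_n$ throughout $I_n$. Let $\tilde y_n$ be the follower's action at the last stage of $I_n$. The Hi-C update [12], which uses the one-measurement estimator of Spall [19], is

$$
G_n=\frac{f_1(\tilde x_n,\tilde y_n)+\nu_n}{\delta_n}\,\Delta_n,\qquad x_{n+1}=\operatorname{Proj}_{\mathcal X}(x_n+\alpha_nG_n).\tag{1}
$$

Here $\nu_n$ is observation noise. We include the projection, as suggested in [12], so that boundedness need not be assumed.

Let $s_n=\sum_{m<n}\alpha_m$, and let $X$ be the piecewise linear path with $X(s_n)=x_n$. We say that the leader *follows* $F$ if, almost surely, for every $T$,

$$\sup_{0\le s\le T}\|X(u+s)-\varphi_s(X(u))\|\to0\quad\text{as }u\to\infty .$$

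That is, $X$ is an asymptotic pseudotrajectory of the flow [1]. If in addition the flow converges to $\bar x$ uniformly on $\mathcal X$, then $x_n\to\bar x$ almost surely.

### 2.3 Limitations of Tracking-Error Bounds

Let $\varepsilon_n=\|\tilde y_n-r(\tilde x_n)\|$. Replacing $\tilde y_n$ by $r(\tilde x_n)$ changes $G_n$ by $O(\varepsilon_n/\delta_n)$, which is why Assumption 3.5 of [12] requires $\varepsilon_n/\delta_n\to0$. This bound treats two kinds of error alike. Error that is unrelated to $\Delta_n$ averages out, even when it is much larger than $\delta_n$. The unfinished part of the follower's response to $\Delta_n$ does not average out. The next section separates the two.

## 3 Learning with Short Commitments

### 3.1 Convergence Analysis

All schedules and initial strategies are deterministic. The leader's step sizes satisfy the conditions of [12].

**Assumption 3.1.** The sequences $\alpha_n,\delta_n$ are positive and tend to zero, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2/\delta_n^2<\infty$. Also $\sup_n\mathbb E\nu_n^2<\infty$.

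The follower runs stochastic gradient ascent and is never reset.

**Assumption 3.2.** For $t\in I_n$,

$$y_{t+1}=y_t+\beta_t\big(\nabla_yf_2(\tilde x_n,y_t)+\zeta_t(\tilde x_n,y_t)\big),$$

where $0<\beta_t\le1/K$ and $\inf_n\sum_{t\in I_n}\beta_t>0$. The random function $\zeta_t$ has mean zero at each point, is bounded by $\sigma_t$, and is $\sigma_t$-Lipschitz. The constants $\sigma_t$ are bounded and satisfy $\beta_t\sigma_t^2\to0$. All the $\zeta_t$, $\Delta_n$ and $\nu_n$ are independent.

This covers the noiseless, constant-step follower for which [12] derives a schedule. It also covers noisy followers whose steps vanish arbitrarily slowly. Both assumptions hold from now on.

The follower takes $k_n-1$ steps against $\tilde x_n$ before the leader records its payoff. Define

$$
\theta_n=\sum_{t=t_n}^{t_{n+1}-2}\beta_t,\qquad \omega_n(\lambda)=1-\prod_{t=t_n}^{t_{n+1}-2}(1-\beta_t\lambda).
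$$

Thus $\theta_n$ is the length of the commitment on the follower's clock. The number $\omega_n(\lambda)$ is the fraction of its response that the follower completes in a direction of curvature $\lambda$. For a function $\omega$ on $[\mu,K]$, put

$$F_\omega(x)=N(x)+R(x)^\top\omega(H(x))\,b(x).\tag{2}$$

The choices $\omega\equiv0$ and $\omega\equiv1$ give $N$ and $\nabla g$. Call a nonnegative sequence $(h_n)$ *negligible* if

$$\sum_{n:\,u\le s_n<u+1}\alpha_nh_n\to0\quad\text{as }u\to\infty .$$

Let $\mathcal F_n$ be the history before the $n$th commitment. It determines $x_n$ and $y_{t_n}$, and is independent of $\Delta_n$.

**Theorem 3.3.** Almost surely, the sequence $\|\mathbb E[G_n\mid\mathcal F_n]-F_{\omega_n}(x_n)\|$ is negligible.

*Proof.* We write $C$ for deterministic constants that do not depend on $n$ or $t$.

*Step 1: boundedness.* The map $y\mapsto y+\beta_t\nabla_yf_2(x,y)$ is a contraction with factor $1-\mu\beta_t$. Hence $\|y_{t+1}\|\le(1-\mu\beta_t)\|y_t\|+C\beta_t$. For every realization of the signs and the noise, play therefore stays in one fixed ball. On this ball $r$, $\nabla f_1$ and $\nabla^2f_2$ are Lipschitz. Moreover,

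$$\mathbb E[\|G_n\|^2\mid\mathcal F_n]\le C/\delta_n^2.\tag{3}$$

*Step 2: tracking.* Put

$$e_n=\|y_{t_n}-r(x_n)\|,\qquad v_n=\sup_{t\ge t_n}\beta_t\sigma_t^2,\qquad h_n=e_n+\delta_n+\sqrt{v_n}.$$

For $t_n\le t\le t_{n+1}$, let $m_t=\mathbb E[\|y_t-r(\tilde x_n)\|^2\mid\mathcal F_n,\Delta_n]$. For $t\in I_n$ we have $m_{t+1}\le(1-\mu\beta_t)^2m_t+\beta_tv_n$. By induction,

$$m_t\le(e_n+C\delta_n)^2\prod_{t_n\le t'<t}(1-\mu\beta_{t'})^2+v_n/\mu.\tag{4}$$

By Assumption 3.2, $\rho=\sup_n\prod_{t\in I_n}(1-\mu\beta_t)$ is less than one. By (3), the conditional mean of $\|x_{n+1}-x_n\|$ is at most $C\alpha_n/\delta_n$, which tends to zero. Hence

$$\mathbb E[e_{n+1}\mid\mathcal F_n]\le\rho e_n+o(1),$$

where the $o(1)$ term is deterministic. Fix $J$ and write

$$e_n=\mathbb E[e_n\mid\mathcal F_{n-J}]+\sum_{j=0}^{J-1}\big(\mathbb E[e_n\mid\mathcal F_{n-j}]-\mathbb E[e_n\mid\mathcal F_{n-j-1}]\big).$$

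The first term is at most $C\rho^J+o(1)$. Each of the other $J$ terms is a bounded martingale difference sequence in $n$. Its sum with weights $\alpha_n$ converges almost surely, because $\sum\alpha_n^2<\infty$. Letting $J\to\infty$ shows that $e_n$, and hence $h_n$, is almost surely negligible.

*Step 3: opposite perturbations.* Condition on $\mathcal F_n$ and fix a sign vector $\Delta$. Let $y_t^\pm$ be the follower's trajectories against $x_n\pm\delta_n\Delta$, driven by the same functions $\zeta_t$. Put

$$z_t^\pm=(x_n\pm\delta_n\Delta,\;y_t^\pm),\qquad \xi_t=\frac{y_t^+-y_t^-}{2\delta_n}.$$

By (4), each $z_t^\pm$ is within $Ch_n$ of $(x_n,r(x_n))$ in $L^2$. We have $\xi_{t_n}=0$ and

$$\xi_{t+1}=(I-\beta_tH_t)\xi_t+\beta_tB_t\Delta+\beta_t\chi_t .$$

Here $H_t$ and $B_t$ are the averages of $-\nabla_{yy}f_2$ and $\partial_x\nabla_yf_2$ over the segment from $z_t^-$ to $z_t^+$. The term $\chi_t=(\zeta_t(z_t^+)-\zeta_t(z_t^-))/(2\delta_n)$ is a martingale difference, and $\|\chi_t\|^2\le\sigma_t^2(d_1+\|\xi_t\|^2)$.

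Write $H=H(x_n)$ and $R=R(x_n)$. Differentiating $\nabla_yf_2(x,r(x))=0$ shows that $\partial_x\nabla_yf_2=HR$ at $(x_n,r(x_n))$. We compare $\xi_t$ with the bounded sequence

$$\bar\xi_t=\Big(I-\prod_{t_n\le t'<t}(I-\beta_{t'}H)\Big)R\Delta,$$

which satisfies $\bar\xi_{t+1}=(I-\beta_tH)\bar\xi_t+\beta_tHR\Delta$. Subtracting gives

$$\xi_{t+1}-\bar\xi_{t+1}=(I-\beta_tH_t)(\xi_t-\bar\xi_t)+\beta_t\big[(H-H_t)\bar\xi_t+(B_t-HR)\Delta\big]+\beta_t\chi_t .$$

The square bracket has $L^2$ norm at most $Ch_n$, and $\|I-\beta_tH_t\|\le1-\mu\beta_t$. Let $Q_t=\mathbb E\|\xi_t-\bar\xi_t\|^2$. Convexity of the square and the martingale property give

$$Q_{t+1}\le(1-\mu\beta_t)Q_t+C\beta_th_n^2+C\beta_tv_n(1+Q_t).$$

For large $n$ we have $Cv_n\le\mu/2$. Since $Q_{t_n}=0$ and $v_n\le h_n^2$, induction then gives $Q_t\le C'h_n^2$ throughout $I_n$.

*Step 4: the mean update.* Let $t=t_{n+1}-1$, so that $\bar\xi_t=\omega_n(H)R\Delta$. In the average of $G_n$ over $\Delta_n=\pm\Delta$, the noise $\nu_n$ cancels. What remains is

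$$\frac{f_1(z_t^+)-f_1(z_t^-)}{2\delta_n}\,\Delta=\big\langle\overline{\nabla f_1},(\Delta,\xi_t)\big\rangle\,\Delta ,$$

where $\overline{\nabla f_1}$ is the average of the gradient over the same segment. This average is bounded, and is within $Ch_n$ of $(N(x_n),b(x_n))$ in $L^2$. By Step 3, the display has expectation $\Delta\Delta^\top F_{\omega_n}(x_n)+O(h_n)$. Averaging over $\Delta$ gives

$$\|\mathbb E[G_n\mid\mathcal F_n]-F_{\omega_n}(x_n)\|\le Ch_n,$$

and Step 2 completes the proof. ∎

We say that the schedules have *response* $\omega$ if $\omega$ is smooth and $\sup_{[\mu,K]}|\omega_n-\omega|$ is negligible. The main examples are

$$
\omega(\lambda)=\begin{cases}1-(1-\beta\lambda)^{k-1}&\text{if }\beta_t=\beta\text{ and }k_n=k,\\ 1-e^{-\theta\lambda}&\text{if }\beta_t\to0\text{ and }\theta_n\to\theta.\end{cases}\tag{5}
$$

**Corollary 3.4.** If the schedules have response $\omega$, the leader follows $F_\omega$.

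*Proof.* This is the usual ODE argument. The field $F=F_\omega$ is Lipschitz on $\mathcal X$, and $a_n=\|\mathbb E[G_n\mid\mathcal F_n]-F(x_n)\|$ is negligible. Put $U_n=G_n-\mathbb E[G_n\mid\mathcal F_n]$.

Fix $T$. For each integer $j$, consider the indices with $j\le s_n\le j+T$. On this window, run $x'_{n+1}=\operatorname{Proj}_{\mathcal X}(x'_n+\alpha_nF(x'_n))$ from the same starting point as $x_n$. Projection is nonexpansive, so $d_n=x_n-x'_n$ satisfies

$$\|d_{n+1}\|^2\le(1+C\alpha_n)\|d_n\|^2+C\alpha_na_n+2\alpha_n\langle d_n,U_n\rangle+C\alpha_n^2(1+\|G_n\|^2).$$

The partial sums of the last three terms over the window tend to zero uniformly as $j\to\infty$, almost surely. For the first this is negligibility, and for the third it follows from (3). For the second, Doob's inequality bounds the mean square of the largest partial sum by $C\sum\alpha_n^2/\delta_n^2$ over the window, and these bounds are summable in $j$. Gronwall's inequality now gives $\max\|d_n\|\to0$.

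The linear interpolation $Y$ of $x'_n$ has bounded speed, and $\dot Y\in F(x'_n)-\mathcal N_{\mathcal X}(x'_{n+1})$ on its $n$th piece. By monotonicity of the normal cone, its squared distance $E$ from the flow satisfies $\dot E\le CE+C\alpha_n$. So $Y$ also approaches the flow uniformly on the window. Noninteger starting times follow because $\varphi_s$ is Lipschitz uniformly for $s\le T$. ∎

### 3.2 Which Commitment Schedules Suffice

**Theorem 3.5.** For given schedules, the following are equivalent.

1. For every $\Theta<\infty$, the sequence $\mathbf 1\{\theta_n\le\Theta\}$ is negligible.
2. In every game, and for all admissible noise, the leader follows $\nabla g$.
3. In every game with strongly concave $g$, and for all admissible noise, $x_n$ converges almost surely to the Stackelberg strategy.

*Proof.* On $[\mu,K]$ we have $0\le1-\omega_n\le e^{-\mu\theta_n}$. So statement 1 implies that the response is $\omega\equiv1$, and Corollary 3.4 gives statement 2. Statement 2 implies statement 3 because the flow then contracts.

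Assume statement 3, and consider the noiseless game

$$\mathcal X=[0,2],\qquad f_1=y-\tfrac12x^2,\qquad f_2=-\tfrac\mu2(y-x)^2.\tag{6}$$

Its Stackelberg strategy is $1$. Since $\tilde y_n=(1-\omega_n(\mu))y_{t_n}+\omega_n(\mu)\tilde x_n$, we have exactly

$$\mathbb E[G_n\mid\mathcal F_n]=\omega_n(\mu)-x_n.\tag{7}$$

As $x_n\to1$, the projection is eventually inactive. The series $\sum\alpha_nU_n$ converges almost surely by (3). Summing (1) over $u\le s_n<u+1$ therefore shows that $1-\omega_n(\mu)$ is negligible. Finally, $\mu\beta_t\le\mu/K<1$ implies $1-\omega_n(\mu)\ge e^{-C\theta_n}$. This gives statement 1. ∎

For nonconcave $g$, statement 2 gives convergence to the stationary points of $g$ on $\mathcal X$ whenever their values form a set with empty interior [1, Theorem 5.7 and Proposition 6.4].

Against a constant-step follower, any $k_n\to\infty$ suffices, and the leader needs no information about $\beta$ or $\mu$. The condition $\varepsilon_n/\delta_n\to0$ can also fail badly without harm. In game (6), take random signs for $\zeta_t$, with $\beta_t\sim1/\log t$, $k_n\sim\log^2n$, $\alpha_n\sim1/n$ and $\delta_n\sim n^{-1/4}$. Then $\theta_n\to\infty$, so Hi-C converges to the Stackelberg strategy. Yet the last noise term alone makes $\varepsilon_n$ at least of order $1/\log n$ with conditional probability at least $1/2$. Hence $\varepsilon_n/\delta_n$ is almost surely unbounded.

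**Remark 3.6.** Zrnic et al. [21, Section 3.1 of the arXiv version] state that a one-measurement leader with a constant epoch length has Stackelberg regret $O(T^{3/4})$ against a warm-started gradient follower. Game (6) shows that this cannot hold as written. Identity (7) holds for every perturbation size, with a constant $w<1$ in place of $\omega_n(\mu)$. Their update is thus projected stochastic gradient ascent on $-(x-w)^2/2$. With their step sizes, the standard regret bound gives $\sum_{n\le T}\mathbb E(x_n-w)^2=O(T^{3/4})$. The Stackelberg regret is therefore $(1-w)^2T/2+o(T)$. The example does not contradict their conclusion for epoch lengths tending to infinity.

### 3.3 Outcomes of Short Commitments

If $d_2=1$, then $F_\omega(x)$ is a convex combination of $N(x)$ and $\nabla g(x)$. In higher dimensions it need not resemble either.

**Proposition 3.7.** Suppose that the response satisfies $\omega(\mu)\ne\omega(K)$, as it does in (5) when $k\ge2$ or $0<\theta<\infty$. Let $0\in\mathcal X$, and let $V$ be any $C^2$ vector field on $\mathbb R^{d_1}$. There is a game with $N(x)=\nabla g(x)=-x$, in which $0$ is strictly dominant for the leader, and in which the leader follows $V$.

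*Proof.* Let $y=(y',y'')\in\mathbb R^{2d_1}$ and $Z(x)=(V(x)+x)/(\omega(K)-\omega(\mu))$. Take

$$f_1=-\tfrac12\|x\|^2+\langle y''-y',Z(y')\rangle,\qquad f_2=-\tfrac\mu2\|y'-x\|^2-\tfrac K2\|y''-x\|^2 .$$

Then $r(x)=(x,x)$ and $b(x)=(-Z(x),Z(x))$. Substituting in (2) gives $F_\omega=V$. ∎

The outcome of a fixed game also depends on how the follower learns. Let $\beta_t\to0$ and $\theta_n\to\theta\in(0,\infty)$, and let the follower multiply its steps by a symmetric matrix $P\succ0$. Its best response is unchanged. Corollary 3.4, applied in the coordinates $P^{-1/2}y$ and after finitely many stages, shows that the leader follows $\nabla g-R^\top e^{-\theta HP}b$.

**Proposition 3.8.** Let $x$ be an interior point with $b(x)\ne0$ and $R(x)$ invertible. Some $P\succ0$ makes $x$ a rest point if and only if, at $x$,

$$\nabla g^\top(R^\top HR)^{-1}N<0 .$$

*Proof.* Put $A=H^{1/2}R$ and $\hat b=H^{-1/2}b$, so that $A^\top\hat b=\nabla g-N$. The field equals

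$$\tfrac12\big(\nabla g+N-A^\top S\hat b\big),\qquad S=2\exp(-\theta H^{1/2}PH^{1/2})-I .$$

As $P$ varies, $S$ ranges over all symmetric matrices of norm less than one. Scaled reflections show that $S\hat b$ then ranges over all vectors shorter than $\hat b$. So the field can vanish exactly when $\|A^{-\top}(\nabla g+N)\|<\|A^{-\top}(\nabla g-N)\|$. Expanding the squares gives the claim. ∎

Thus the possible rest points are those where the Nash and Stackelberg gradients form an obtuse angle, in a metric set by the follower's payoff. They form an open set, which is the same for every $\theta\in(0,\infty)$.

## 4 The Price of Impatience

Proposition 3.7 shows that any guarantee for short commitments needs some structure in $f_1$.

**Assumption 4.1.** For some $m>0$ and $\kappa>1$, the Hessian in $(x,y)$ satisfies $mI\preceq-\nabla^2f_1\preceq\kappa mI$.

Define the leader's *loss* as $\ell=(\max f_1-f_1)/m$, where the maximum is over $\mathbb R^{d_1+d_2}$. The *price of impatience* of a learning rule is the least $\mathcal P\in[1,\infty]$ such that

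$$\limsup_n\ell(x_n,r(x_n))\le\mathcal P\cdot\min_{x\in\mathcal X}\ell(x,r(x))\quad\text{almost surely}$$

in every game that satisfies Assumption 4.1 and has quadratic $f_2$. The price is infinite if no finite constant works. Only $\kappa$, $\mu$ and $K$ are fixed. The dimensions, the set $\mathcal X$ and the response matrix $R$ are arbitrary. We take $f_2$ quadratic because with a nonlinear $r$ even unlimited commitment finds only local optima.

Put

$$\eta(w)=\frac{1-\sqrt w}{1+\sqrt w},\qquad \Psi(\tau)=\begin{cases}\left(\dfrac{1+\tau^2}{1-\tau^2}\right)^2&\text{if }\tau<1,\\[1ex] \infty&\text{if }\tau\ge1.\end{cases}$$

**Theorem 4.2.** Suppose that the schedules have response $\omega$, with $w=\omega(\mu)>0$, and let $\tau=\sqrt\kappa\,\eta(w)$. The price of impatience of Hi-C is exactly $\Psi(\tau)$. If $\tau<1$, then $x_n$ converges almost surely in every game of the class. If $\tau\ge1$, there are games of the class in which it converges almost surely to the leader's *worst* strategy.

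For constant $\beta$ and $k\ge2$, the price is therefore finite exactly when

$$(1-\beta\mu)^{k-1}<\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2}.\tag{8}$$

### 4.1 Upper Bound

A step $u$ by the leader eventually moves play in the direction $(u,Ru)$. A short commitment tests the direction $(u,\omega(H)Ru)$ instead. The angle between these directions is bounded independently of $R$. The next lemma turns a bound on that angle into a bound on the loss.

**Lemma 4.3.** Let $I\preceq\nabla^2\ell\preceq\kappa I$ and $\min\ell=0$. Let $\eta\ge0$ satisfy $\tau=\sqrt\kappa\,\eta<1$. If $p=\nabla\ell(z)$ and

$$\langle p,v\rangle\ge-\frac{2\eta}{1+\eta^2}\|p\|\|v\|,$$

then $\ell(z)\le\Psi(\tau)\,\ell(z+v)$.

*Proof.* Translate so that $\ell$ is minimized at $0$, and define

$$Z(z)=\Big(z,\ \frac{\nabla\ell(z)-z}{\sqrt{\kappa-1}}\Big).$$

A convex $L$-smooth function exceeds its tangent plane by at least $1/(2L)$ times the squared change in its gradient [15, Theorem 2.1.5]. Applying this to $\ell-\frac12\|\cdot\|^2$, with $L=\kappa-1$, gives for all $z_1,z_2$

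$$\ell(z_2)\ge\ell(z_1)+\langle\nabla\ell(z_1),z_2-z_1\rangle+\tfrac12\|Z(z_2)-Z(z_1)\|^2 .$$

Write $z'=z+v$, $Z=Z(z)$ and $Z'=Z(z')$. Three cases of this inequality are

$$
\begin{aligned}
2\ell(z')-2\ell(z)&\ge2\langle p,v\rangle+\|Z'-Z\|^2,\\
2\ell(z')&\ge\|Z'\|^2,\\
2\ell(z)&\ge\|Z\|^2 .
\end{aligned}
$$

Let $\gamma=(1-\tau^2)/(1+\tau^2)\in(0,1]$. Adding the three with weights $\gamma$, $1-\gamma$ and $\gamma(1-\gamma)$ gives

$$2\ell(z')-2\gamma^2\ell(z)\ge2\gamma\langle p,v\rangle+\|Z'-\gamma Z\|^2+2\gamma(1-\gamma)\|Z\|^2 .$$

Keep only the first component of $Z'-\gamma Z$, and put $a=2\gamma/(\kappa-1)$. The right side is at least

$$2\gamma\langle p,v\rangle+\|v+(1-\gamma)z\|^2+2\gamma(1-\gamma)\|z\|^2+(1-\gamma)a\|p-z\|^2 .$$

With $\Gamma=1+\gamma+a$, completing the square in $z$ rewrites this as

$$(1-\gamma)\Gamma\Big\|z+\frac{v-ap}{\Gamma}\Big\|^2+\frac a\Gamma\Big[\kappa\|v\|^2+(1-\gamma^2)\|p\|^2+\big(\kappa(1+\gamma)+1-\gamma\big)\langle p,v\rangle\Big].$$

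By the definition of $\gamma$,

$$\big(\kappa(1+\gamma)+1-\gamma\big)\frac{2\eta}{1+\eta^2}=\frac{4\kappa\eta}{1+\tau^2}=2\sqrt{\kappa(1-\gamma^2)} .$$

So the square bracket is at least $\big(\sqrt\kappa\|v\|-\sqrt{1-\gamma^2}\|p\|\big)^2\ge0$. Hence $\ell(z')\ge\gamma^2\ell(z)$. ∎

We state the upper bound for a general response and a general follower.

**Proposition 4.4.** Let Assumption 4.1 hold. Let $\omega$ be smooth with values in $[\omega_-,\omega_+]$, where $0<\omega_-\le1\le\omega_+$. Suppose that $\tau=\sqrt\kappa\,\eta(\omega_-/\omega_+)<1$. Then every rest point $\bar x$ of $F_\omega$ satisfies

$$\ell(\bar x,r(\bar x))\le\Psi(\tau)\min_{x\in\mathcal X}\ell\big(x,\ r(\bar x)+R(\bar x)(x-\bar x)\big).\tag{9}$$

If $f_2$ is quadratic, the minimum in (9) is the Stackelberg loss, and $-F_\omega$ is strongly monotone.

*Proof.* We use the Kantorovich inequality in the following form [8, §7.4]. If a symmetric matrix $M$ has spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$, then

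$$\langle v,Mv\rangle\ge\frac{2\sqrt{\lambda_-\lambda_+}}{\lambda_-+\lambda_+}\|v\|\|Mv\| .$$

Equivalently, $M$ turns every vector by an angle of at most $2\arctan\eta(\lambda_-/\lambda_+)$.

Let $\eta=\eta(\omega_-/\omega_+)$. The matrix $D=\operatorname{diag}(I,\omega(H(\bar x)))$ turns vectors by at most $\phi=2\arctan\eta$. For $x\in\mathcal X$, put

$$v=(x-\bar x,\ R(\bar x)(x-\bar x)),\qquad p=\nabla\ell(\bar x,r(\bar x)).$$

By (2) and the definition of a rest point,

$$m\langle p,Dv\rangle=-\langle F_\omega(\bar x),x-\bar x\rangle\ge0 .$$

If $p$ and $v$ are nonzero, the angle between them is therefore at most $\pi/2+\phi$. In every case $\langle p,v\rangle\ge-\|p\|\|v\|\sin\phi$. Since $\sin\phi=2\eta/(1+\eta^2)$, Lemma 4.3 gives (9).

If $f_2$ is quadratic, then $r$ is affine and $D$ is constant. For $x,x'\in\mathcal X$, put $v=(x'-x,R(x'-x))$. Let $M$ be the average of $\nabla^2\ell$ over the segment from $(x,r(x))$ to $(x',r(x'))$. It turns vectors by at most

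$$\psi=2\arctan\eta(1/\kappa)=\pi/2-2\arctan(1/\sqrt\kappa).$$

The condition $\tau<1$ says exactly that $\phi+\psi<\pi/2$. Thus

$$-\langle F_\omega(x')-F_\omega(x),x'-x\rangle=m\langle Mv,Dv\rangle\ge m\,\omega_-\cos(\phi+\psi)\,\|x'-x\|^2 .\qquad∎$$

### 4.2 Worst-Case Games

*Proof of Theorem 4.2.* Each $\omega_n$ is nondecreasing and at most one on $[\mu,K]$, and a subsequence converges to $\omega$. So $\omega$ takes values in $[w,1]$. For $\tau<1$, Proposition 4.4 and Corollary 3.4 give convergence and the bound $\mathcal P\le\Psi(\tau)$.

For the lower bound, take scalar strategies, $f_1=-\ell_0$, and

$$\ell_0(x,y)=\tfrac14(x+y)^2+\tfrac\kappa4(y-x-1)^2,\qquad f_2=-\tfrac\mu2\big(y-x/\sqrt w\big)^2.\tag{10}$$

The Hessian of $\ell_0$ has eigenvalues $1$ and $\kappa$. Put $\eta=\eta(w)$ and $u=x+r(x)$, so that $r(x)-x=\eta u$. The loss and the field (2) are

$$\ell_0(x,r(x))=\tfrac14\big[u^2+\kappa(\eta u-1)^2\big],\qquad F^{\circ}(x)=-\frac{1+\sqrt w}{2}\big[(1-\tau^2)u+\kappa\eta\big].$$

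The loss is least at the point $x^*$ where $u=\kappa\eta/(1+\tau^2)$. Its value there is $\kappa/(4(1+\tau^2))$. Take $\mathcal X=[-L,x^*]$, with $L$ large.

If $\tau<1$, the iterates converge to the zero of $F^\circ$, where $u=-\kappa\eta/(1-\tau^2)$. The loss there is $\kappa(1+\tau^2)/(4(1-\tau^2)^2)$, which is $\Psi(\tau)$ times the minimum.

If $\tau\ge1$, the bracket in $F^\circ$ is at least $2\kappa\eta/(1+\tau^2)>0$ throughout $\mathcal X$. The flow reaches $-L$ in bounded time, so $x_n\to-L$. This is the worst strategy in $\mathcal X$, and its loss is unbounded as $L\to\infty$. ∎

The same losses occur in games where commitment has nothing to offer.

**Proposition 4.5.** Suppose that the leader follows $F_\omega$ in every game, and that $0<\omega(\lambda_2)<\omega(\lambda_1)$ for some $\lambda_1,\lambda_2\in[\mu,K]$. Put $w=\omega(\lambda_2)/\omega(\lambda_1)$. Then the price of impatience is at least $\Psi(\sqrt\kappa\,\eta(w))$, even among games in which the Stackelberg strategy is strictly dominant.

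*Proof.* Take $\ell_0$, $F^\circ$, $x^*$ and $\mathcal X$ from game (10) with this $w$. Let $y\in\mathbb R^2$ and $\Lambda>0$. Put $H=\operatorname{diag}(\lambda_1,\lambda_2)$ and $r(x)=\Lambda(x,x/\sqrt w)$, and take

$$f_1=-\tfrac12(x-x^*)^2-\Lambda^2\ell_0(y/\Lambda),\qquad f_2=-\tfrac12(y-r(x))^\top H(y-r(x)).$$

The Hessian of $-f_1$ has eigenvalues $1$, $1$ and $\kappa$. The strategy $x^*$ is both strictly dominant and Stackelberg. The loss and the field are

$$\tfrac12(x-x^*)^2+\Lambda^2\ell_0(x,x/\sqrt w),\qquad F_\omega(x)=-(x-x^*)+\Lambda^2\omega(\lambda_1)F^\circ(x).$$

Let $\Lambda\to\infty$. If $\sqrt\kappa\,\eta(w)<1$, the field is affine and decreasing, and its zero tends to that of $F^\circ$. Otherwise the field is eventually negative on all of $\mathcal X$. In both cases the ratio of losses tends to the ratio in game (10). ∎

For example, let $\beta=1/K$ and $k\ge2$, so that $\omega(K)=1$. These games then approach the full price in Theorem 4.2. In the same games, Hi-C with $k=1$ follows $N(x)=x^*-x$ and converges to the Stackelberg strategy. A short commitment can therefore be worse than none, and by an unbounded factor when (8) fails.

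## 5 Reweighting the Payoffs

Hi-C discards all but the last payoff of each commitment. We now ask how much the leader can gain from the others. Fix $\beta_t=\beta$ and $k_n=k\ge2$. Choose real weights $c_0,\dots,c_{k-1}$ with sum one, and replace $f_1(\tilde x_n,\tilde y_n)$ in (1) by

$$\sum_{j=0}^{k-1}c_j\,f_1(\tilde x_n,y_{t_n+j}).$$

These *weighted rules* include Hi-C and the rule that uses the average payoff.

**Theorem 5.1.** The least price of impatience among all weighted rules is

$$\Psi\big(\sqrt\kappa\;q^{\,k-1}\big),\qquad q=\frac{\sqrt K-\sqrt\mu}{\sqrt K+\sqrt\mu}.$$

It is attained by the weights defined by

$$\sum_{j=0}^{k-1}c_j(1-\beta\lambda)^j=T_{k-1}\Big(\frac{K+\mu-2\lambda}{K-\mu}\Big)\Big/\,T_{k-1}\Big(\frac{K+\mu}{K-\mu}\Big),\tag{11}$$

where $T_{k-1}$ is the Chebyshev polynomial of the first kind.

*Proof.* Steps 1 to 3 of Theorem 3.3 are unchanged, and Step 4 applies at every stage of $I_n$. By linearity and the proof of Corollary 3.4, a weighted rule follows $F_\omega$ with

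$$\omega(\lambda)=1-\sum_jc_j(1-\beta\lambda)^j .$$

As the weights vary, $\omega$ ranges over all polynomials of degree at most $k-1$ that vanish at $0$.

We use Chebyshev's extremal theorem [7]. Among polynomials of degree at most $k-1$ that equal one at $0$, the least supremum norm on $[\mu,K]$ is

$$e=\frac{2q^{k-1}}{1+q^{2(k-1)}},$$

and it is attained by (11). A direct computation gives $\eta\big((1-e)/(1+e)\big)=q^{k-1}$.

For the weights (11), $\omega$ takes values in $[1-e,1+e]$. Proposition 4.4 then gives the upper bound.

For the lower bound, take any weights. Suppose first that $\omega$ is positive on $[\mu,K]$, with minimum $a$ and maximum $A$. The polynomial $1-2\omega/(a+A)$ equals one at $0$, so $(A-a)/(A+a)\ge e$. Thus $a/A\le(1-e)/(1+e)$. Since $\eta$ is decreasing and $\Psi$ is nondecreasing, Proposition 4.5 gives the claimed bound.

Suppose instead that $\omega(\lambda)\le0$ for some $\lambda\in[\mu,K]$. Take

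$$\mathcal X=[0,1],\qquad f_1=-\tfrac12(x-2)^2-\tfrac12y^2,\qquad f_2=-\tfrac\lambda2(y-\Lambda x)^2 .$$

Then $F_\omega(x)=2-x-\omega(\lambda)\Lambda^2x\ge1$ on $\mathcal X$, so $x_n\to1$. The limiting loss exceeds $\Lambda^2/2$, while the loss at $x=0$ is $2$. The price is therefore infinite. ∎

Suppose that $\beta=1/K$ and that $\kappa$ and $K/\mu$ are large. By (8), Hi-C needs about $\frac12(K/\mu)\log\kappa$ stages per commitment to have a finite price. The best weighted rule needs about $\frac14\sqrt{K/\mu}\,\log\kappa$, although the follower still runs plain gradient ascent. For $\kappa=K/\mu=100$, the two conditions are $0.99^{k-1}<40/121$ and $(9/11)^{k-1}<1/10$. They hold for $k\ge112$ and $k\ge13$ respectively.

## 6 Discussion

Against a gradient follower, the limiting behavior of Hi-C is governed by the length of a commitment on the follower's clock. The size of the perturbation plays no part. When that length stays bounded, the leader gives too much weight to the parts of the follower's response that arrive early. If the early and late parts affect its payoff in opposite ways, seeing only the early part can be worse than seeing neither.

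Our results concern limits, and give no sample complexity bounds. The weights (11) require knowledge of $\beta\mu$ and $\beta K$. They can also be very large, which increases the variance of the update. They are optimal among weighted rules only: a leader that fits a model to the follower's moves, or compares payoffs across commitments, is not subject to Theorem 5.1.

**Future work.** It would be useful to know the best price under a bound on the size of the weights. Followers whose payoffs are not concave, or whose noise does not vanish, also remain open.

## 7 Related Work

**Uncoupled Stackelberg learning.** The update and the commitment model are due to Loftin et al. [12], who removed the need for the follower's derivatives in the dynamics of Fiez et al. [5]. Their general theorem covers any follower that meets their tracking condition. Ours is for gradient followers, where it replaces that condition by a necessary and sufficient one. Other zeroth-order leaders [13, 14, 21] likewise treat the follower's incomplete response as an error to be made small. Ratto et al. [17] show that scalar extremum-seeking dynamics known to approach a Nash equilibrium approach a Stackelberg equilibrium under a sufficiently strong separation of time scales. We treat commitments comparable with the follower's learning time, and we know of no earlier exact performance guarantee in that regime.

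**Bi-level optimization.** For constant $\beta$ and $k$, the field (2) is the truncated hypergradient studied by Shaban et al. [18]. They compute it by differentiating through the follower's updates, bound its bias, and show that the bias can prevent convergence to a stationary point. Ji et al. [10] prove a nonvanishing error for iterative differentiation with few inner steps. Here the same field arises from payoff observations alone, and we determine its sharp stability threshold and approximation ratio. In performative prediction, dynamics that ignore the response converge when that response is weak enough [16]. Condition (8) places no limit on its strength. Izzo et al. [9] estimate a long-run response from transient observations within a parametric model.

**Conjectural variations.** A zero of (2) is an equilibrium in which the leader conjectures the response slope $\omega(H)R$. That gradual adjustment can produce such conjectures is an established idea in oligopoly theory [4].

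**Techniques.** Step 3 of Theorem 3.3 uses common random numbers [6], though only in the analysis. Lemma 4.3 combines interpolation inequalities in the manner of performance estimation [3, 20]. For quadratic losses it follows from the generalized Wielandt inequality [11]. The weights (11) are those of Chebyshev semi-iteration [7], applied to the leader's payoffs instead of the follower's iterates.

## 8 Conclusion

We have determined what Hi-C learns when it does not wait for a gradient follower to converge. It follows the Stackelberg gradient in every game exactly when its commitments diverge on the follower's clock, apart from a negligible set of them. For strongly concave leaders and quadratic followers, the cost of shorter commitments has a closed form and becomes infinite at an explicit threshold. Chebyshev weighting of the observed payoffs attains the smallest cost that any weighting can achieve.

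## References

[1] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[2] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[3] E. de Klerk, F. Glineur, and A. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters* 11, 2017.

[4] E. Dockner. A dynamic theory of conjectural variations. *Journal of Industrial Economics* 40, 1992.

[5] T. Fiez, B. Chasnov, and L. Ratliff. Implicit learning dynamics in Stackelberg games. *ICML*, 2020.

[6] P. Glasserman and D. Yao. Some guidelines and guarantees for common random numbers. *Management Science* 38, 1992.

[7] G. Golub and R. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* 3, 1961.

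[8] R. Horn and C. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[9] Z. Izzo, J. Zou, and L. Ying. How to learn when data gradually reacts to your model. *AISTATS*, 2022.

[10] K. Ji, M. Liu, Y. Liang, and L. Ying. Will bilevel optimizers benefit from loops. *NeurIPS*, 2022.

[11] M. Lin and G. Sinnamon. The generalized Wielandt inequality in inner product spaces. *Eurasian Mathematical Journal* 3, 2012.

[12] R. Loftin, M. M. Çelikok, H. van Hoof, S. Kaski, and F. A. Oliehoek. Uncoupled learning of differential Stackelberg equilibria with commitments. *AAMAS*, 2024. arXiv:2302.03438.

[13] C. Maheshwari et al. Follower agnostic methods for Stackelberg games. arXiv:2302.01421.

[14] S. Masiha, S. Elahi, N. Kiyavash, and P. Thiran. Zeroth-order Stackelberg control in combinatorial congestion games. arXiv:2602.23277, 2026.

[15] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

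[16] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

[17] B. Ratto, A. Williams, M. Krstić, T. Başar, and A. Scheinker. Nested extremum seeking converges to Stackelberg equilibrium. arXiv:2603.24756, 2026.

[18] A. Shaban, C.-A. Cheng, N. Hatch, and B. Boots. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

[19] J. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica* 33, 1997.

[20] A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161, 2017.

[21] T. Zrnic, E. Mazumdar, S. Sastry, and M. Jordan. Who leads and who follows in strategic classification? *NeurIPS*, 2021. arXiv:2106.12529.
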